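# The Walk-Forward Trader: Compounded Recurrence and the Number of Regimes a Market Can Keep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's recurrence axiom asks that the next deployment window be a mixture of the $t$ blocks of history, none weighted above $\Lambda/t$. It is stated for one deployment. A trader who walks forward appends each deployment to her history and declares the same $\Lambda$ again. We determine what she has then assumed. First, we compute exactly how the declarations compound. If she renews after every block, the whole future obeys the axiom against her *original* history, with the optimal constant
$$\Lambda_\infty=\Big[\tfrac1\Lambda+\big(1-\tfrac1\Lambda\big)\log\big(1-\tfrac1\Lambda\big)\Big]^{-1}<2\Lambda^2 .$$
If she renews at any longer interval, the constant grows as an explicit power of time. Second, renewal after every block turns $\Lambda$ into a count: the set of admissible futures converges to a polytope with at most $\lfloor\Lambda\rfloor$ vertices, and this number is attained. Third, the loss of dimension has a polynomial speed that does not depend on the number of latent states. The best exponent for the distance to a $k$-dimensional subspace is positive exactly when $k\ge\lfloor\Lambda\rfloor$. We determine it within a factor of two for every $k$, and show that it equals $1-(1+o(1))\Lambda/(2\sqrt k)$ for large $k$.

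## 1 Introduction

### 1.1 The question

Li [1] derives the design of a trading system from five axioms about a latent market state. The third, $\Lambda$-recurrence, says that the future replays blocks of the past, none at more than $\Lambda$ times its historical share. It makes the $\mathrm{CVaR}_{1/\Lambda}$ of a strategy's block risks its exact worst-case future risk [1, Thm. 6.2].

The axiom involves one history and one deployment. In practice the deployment ends, joins the history, and the strategy is selected again. Experiment 6 of [1] proceeds this way, with annual blocks, an expanding window and yearly re-selection. For the guarantee to cover every selection, the axiom has to hold at every selection date.

> *What has a trader assumed about the market if she declares the same $\Lambda$ each time she walks forward?*

Each declaration constrains the next window, and that window then supplies material for later replays. The repeated assumption could therefore permit unlimited drift, or it could be much more restrictive than a single declaration. Both happen, and the renewal interval decides which.

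### 1.2 The answer in one table

Let $J$ be the number of blocks between renewals.

| Question | Answer | Source |
|---|---|---|
| What does $\Lambda$ compound to when $J=1$? | exactly $\Lambda_\infty$ | Thm. 4.2, Cor. 4.3 |
| And when $J\ge2$? | it grows like $t^{\theta}$, with $\theta>0$ explicit | Lem. 4.1, Thm. 4.2 |
| How many regimes survive when $J=1$? | at most $\lfloor\Lambda\rfloor$ | Thm. 5.2 |
| How fast do the other dimensions vanish? | polynomially, for any number of states | Thms. 6.1, 6.2 |
| What if the axiom sometimes fails? | an error $\varepsilon$ at date $t$ costs at most $\Lambda_\infty\varepsilon/t$ | Prop. 7.1 |
| What if it covers every deployment of at least $J$ blocks? | order $\Lambda J^2$ dimensions can survive | Prop. 7.2 |

### 1.3 Contributions

1. **An exact compounding law.** Counting visits shows that, starting from $B$ blocks, a state can occur at date $t$ at no more than $\Lambda(t/B)^{\Lambda-1}$ times its original frequency. We find the optimal bound for every $J$ and every ratio $t/B$. The counting bound is optimal for $J\ge\Lambda$, while for $J=1$ the optimal bound stays finite.

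2. **A rigidity theorem.** The axiom limits neither the number of states nor the variety of blocks. Renewed after each block, it forces the market into mixtures of at most $\lfloor\Lambda\rfloor$ fixed regimes.

3. **The speed of the collapse.** We give an explicit finite-time bound and the sharp asymptotics of the optimal exponent.

All statements hold path by path. None assumes stationarity or a Markov state.

### 1.4 The shape of the paper

Section 3 defines the objects. Sections 4–6 give the three results in order, and §7 weakens the hypothesis in two ways. Section 8 lists what remains open. All proofs are in Appendix A.

## 2 Related work

**Recurrence and tail risk.** The axiom and its CVaR identity are from [1], which analyses a single deployment. The set of futures it admits is the zonoid trimmed region of Koshevoy and Mosler [2]. Repeated use of a density cap is familiar from nested risk measures, where the caps multiply across stages [3]. There the reference law is fixed in advance. Here it is the empirical law of the path, and it changes with the path.

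**Self-averaging sequences.** For $J=1$ each block is a weighted average of its predecessors. Cator and Don [4] explain why such scalar sequences can oscillate when the weights concentrate. The closest work is that of Lepsveridze and Mossel [5]. They find a sharp threshold for convergence in terms of how far the weights may stray from uniform, and also treat weights with a fixed limiting shape. These papers ask whether there is a single limit. The recurrence axiom bounds the weights from above only, and for $\Lambda\ge2$ there need not be one. Our results describe what replaces it in any dimension. We claim no novelty for the special case of scalar convergence.

Two analogies also guided us. In Markov chain theory, a bounded transition density limits the number of ergodic classes, and a finite state space limits the number of tail classes even without time homogeneity [6, 7]. In models trained on their own output, accumulating the data can keep the error bounded [8].

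**Determinants and extremal eigenvalues.** Our rates use the determinant potential of stochastic regression [9]. The constant $\Lambda/(2\sqrt k)$ has a static counterpart: the $(k+1)$-st eigenvalue of an $n$-vertex graph is at most $n/(2\sqrt k)$. Nikiforov [10] proved this and showed it to be asymptotically sharp using Taylor's construction [11]. We borrow that extremal configuration. Our upper bound needs a different argument, because the weights may change arbitrarily at every date.

## 3 The objects

Fix $\Lambda>1$ and put $\alpha=1/\Lambda$. Cut the latent path into blocks of $b$ periods, and measure time in blocks. Let $x_t$ be the occupation measure of block $t$, a finitely supported probability measure on the state space. Distances use the norm $\|\mu\|=\sum_z|\mu(z)|$. Define
$$W_t=\Big\{w\in\mathbb R^t:\ 0\le w_j\le \Lambda/t,\ \sum_j w_j=1\Big\},\qquad D_t=\Big\{\sum_{j\le t}w_jx_j:\ w\in W_t\Big\}.$$
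Axiom 3 of [1], declared at date $t$, says that the occupation of the deployment window lies in $D_t$. For a strategy with bounded regime risk $f$, write $f(x)=\int f\,dx$. Its worst-case risk is
$$\max_{y\in D_t}f(y)=\mathrm{CVaR}_{\alpha}\big(f(x_1),\dots,f(x_t)\big).$$

**Definition 3.1 (Walk).** The sequence $(x_t)$ is a *$J$-walk from $B$* if
$$\frac{x_{t+1}+\dots+x_{t+J}}{J}\in D_t$$
at each *renewal date* $t=B,\ B+J,\ B+2J,\dots$

**Remark 3.2 (Measures and paths).** We allow any finitely supported probability measures as blocks, so our upper bounds hold for every block length. When $\Lambda$ is rational, our examples have rational masses. Each finite stretch of them therefore comes from an actual latent path, for a suitable $b$.

For a 1-walk, choose $w^t\in W_t$ with $x_{t+1}=\sum_jw^t_jx_j$. Given $s\ge B$, define the *ancestry weights* $a^s_t\in\mathbb R^s$ as follows. For $t\le s$, $a^s_t$ is the $t$-th unit vector, and
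$$a^s_{t+1}=\sum_{j\le t}w^t_j\,a^s_j\qquad(t\ge s).$$
These are probability vectors, and $x_t=\sum_{j\le s}a^s_t(j)\,x_j$.

## 4 How the declarations compound

Put $q=(1-J\alpha)^+$. The *compounding profile* $L$ vanishes on $[0,1)$ and solves
$$L(r)=\frac{\Lambda}{r}\Big(1+\int_{qr}^{r}L(s)\,ds\Big),\qquad r\ge1. \tag{4.1}$$
Let $\theta\ge0$ be the unique root of
$$\Lambda\int_q^1v^{\theta}\,dv=1. \tag{4.2}$$
The left side decreases in $\theta$ from $\min(J,\Lambda)$ to zero. Hence $\theta=0$ exactly when $J=1$.

**Lemma 4.1 (The profile).** *Equation (4.1) has a unique locally bounded solution. It is nondecreasing, locally Lipschitz on $[1,\infty)$, and satisfies $L(r)\asymp r^\theta$ as $r\to\infty$. If $J\ge\Lambda$, then $L(r)=\Lambda r^{\Lambda-1}$. If $J=1$, then $L$ increases to*
$$\Lambda_\infty=\frac1{\alpha+(1-\alpha)\log(1-\alpha)}\in(\Lambda^2,\,2\Lambda^2).$$

**Theorem 4.2 (The compounding law).**

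*(i) In every $J$-walk from $B$, at every renewal date $t$ and for every state $z$,*
$$\boxed{\ \frac1J\sum_{i=1}^Jx_{t+i}(z)\ \le\ L(t/B)\cdot\frac1B\sum_{j\le B}x_j(z).\ }$$

*(ii) The profile is optimal at every $r\ge1$. There are two-state $J$-walks, with $B\to\infty$ and $t/B\to r$, for which the ratio of the two sides tends to one.*

For $J=1$ the bound applies to whole blocks as well as to states.

**Corollary 4.3 (One declaration covers the whole future).** *In a 1-walk from $B$,*
$$a^s_t(j)\le\Lambda_\infty/s\qquad\text{for all }t>s\ge B\text{ and }j\le s. \tag{4.3}$$
*Hence every later window of whole blocks satisfies the recurrence axiom against the original history with constant $\Lambda_\infty$. A strategy's risk on that window is at most the $\mathrm{CVaR}_{1/\Lambda_\infty}$ of its original block risks. No smaller constant works for all walks.*

| $\Lambda$ | 1.5 | 2 | 3 | 4 | 8 |
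|---|---|---|---|---|---|
| $\Lambda_\infty$, for $J=1$ | 3.33 | 6.52 | 15.9 | 29.2 | 123 |
| $\theta$, for $J=2$ | 0.5 | 1 | 1.87 | 2.69 | 5.90 |
| $\theta$, for $J\ge\Lambda$ | 0.5 | 1 | 2 | 3 | 7 |

The first two rows differ for the following reason. With $J=1$, a replay of a rare crisis is diluted over the new block, and later replays can only copy the diluted block. With $J=2$, the market can pack the crisis periods of a window into one block and later replay that block alone. At $\Lambda=4$, renewing at every second block already gives nearly the growth rate of the counting bound.

## 5 The recurrence bound counts regimes

Renewal after every block keeps the constant finite, but it also restricts the market severely. The key fact is that a set of blocks with frequency below $1/\Lambda$ can never come to supply all the ancestry of a later block.

**Lemma 5.1 (Dilution is permanent).** *In a 1-walk from $B$, let $s\ge B$ and $0<\delta<1$. If $A\subset\{1,\dots,s\}$ has at most $(1-\delta)\alpha s$ elements, then*
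$$\sum_{j\notin A}a^s_t(j)\ge\delta^{8\Lambda/\delta}\qquad\text{for all }t>s .$$

Corollary 4.3 gives such a conclusion only below the frequency $1/\Lambda_\infty$. The lemma reaches $1/\Lambda$, which makes the following count exact.

**Theorem 5.2 (At most $\lfloor\Lambda\rfloor$ regimes).** *For every 1-walk there is a polytope $P$, with vertices $v_1,\dots,v_k$ and $k\le\lfloor\Lambda\rfloor$, such that:*

*(i) $D_t\to P$ in Hausdorff distance, and $\operatorname{dist}(x_t,P)\to0$;*

*(ii) every neighbourhood of every vertex is visited with lower frequency at least $1/\Lambda$;*

*(iii) uniformly over regime risks with $|f|\le1$,*
$$\mathrm{CVaR}_{1/\Lambda}\big(f(x_1),\dots,f(x_t)\big)\longrightarrow\max_{i\le k}f(v_i).$$

A regime here is a block composition, and it may involve many latent states. A trader who declares $\Lambda=4$ after every block has assumed that four fixed scenarios will eventually describe the worst case of every strategy. If she declares $\Lambda<2$, only one scenario remains, and her tail criterion and the backtest mean have the same limit.

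**Example 5.3 (The count is attained).** Let $k=\lfloor\Lambda\rfloor\ge2$, and let $u$ be uniform on $k$ states. Start with three rounds of the pure blocks $\delta_1,\dots,\delta_k$. Then cycle forever through $v_i=(\delta_i+u)/2$, for $i=1,\dots,k$. This is a 1-walk from $3k$, realised by a latent path with $b=2k$. Its limit polytope has $k$ linearly independent vertices.

## 6 The speed of the collapse

Theorem 5.2 gives no date by which its conclusion takes effect. The loss of dimension does have a rate, and the rate involves only $\Lambda$ and the growth of the history.

**Theorem 6.1 (A finite-time bound).** *For every 1-walk from $B$, every $T\ge B$ and every $k\ge1$, there is a linear space $V$ of signed measures, of dimension at most $k$ and depending only on $x_1,\dots,x_T$, such that*
$$\boxed{\ \sup_{t>T}\operatorname{dist}(x_t,V)\le\sqrt{\Lambda_\infty}\,\Big(\frac BT\Big)^{\frac{k+1-\Lambda}{2k}}.\ }$$

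Thus the future block risks of any library of strategies with $|f|\le1$ follow a $k$-factor model up to this error, however large the library is.

Let $\gamma_k$ be the best possible exponent. That is, $\gamma_k$ is the supremum of those $\gamma$ for which some constant $C=C(\Lambda,k,\gamma)$ gives
$$\inf_{\dim V\le k}\ \sup_{t>T}\operatorname{dist}(x_t,V)\le C\,(B/T)^{\gamma}$$
for all $T\ge B$ and all 1-walks from $B$.

**Theorem 6.2 (The optimal exponents).** *Fix $\Lambda>1$.*

*(i) If $1\le k<\lfloor\Lambda\rfloor$, then $\gamma_k=0$.*

*(ii) If $k\ge\lfloor\Lambda\rfloor$, then*
$$\frac{k+1-\Lambda}{2k}\le\gamma_k\le\frac{k+1-\Lambda}{k}.$$

*(iii) As $k\to\infty$,*
$$1-\gamma_k\sim\frac{\Lambda}{2\sqrt k}.$$

The exponent one corresponds to plain dilution, since the original history is a fraction $B/T$ of the record. So $1-\gamma_k$ measures how much selective replay can slow the dilution down. The obvious attempt uses $k+1$ regimes that each favour their own past, and it achieves $(\Lambda-1)/k$. Overlapping regimes, arranged along equiangular lines, achieve the much larger value in (iii). No time-varying arrangement does asymptotically better.

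## 7 Weaker declarations

### 7.1 When the axiom sometimes fails

A one-block window is short, and the axiom may well fail on some of them. The next result makes no assumption on the path.

**Proposition 7.1 (The cost of a failure).** *For any sequence of blocks, put $\varepsilon_t=\operatorname{dist}(x_t,D_{t-1})$.*

*(i) For all $T\ge B$ and $k\ge1$, some $V$ of dimension at most $k$ satisfies*
$$\sup_{y\in D_T}\operatorname{dist}(y,V)\le\sqrt{\Lambda_\infty}\Big(\frac BT\Big)^{\frac{k+1-\Lambda}{2k}}+\Lambda_\infty\sum_{B<t\le T}\frac{\varepsilon_t}{t}.$$

*(ii) If $\sum_t\varepsilon_t/t<\infty$, then $D_t$ converges to a polytope with at most $\lfloor\Lambda\rfloor$ vertices.*

Part (i) can be read in reverse by taking $B$ to be a small fixed fraction of $T$. If $D_T$ stays bounded away from lying in any $\lfloor\Lambda\rfloor$-dimensional subspace, then the axiom fails on a set of dates of positive lower density.

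### 7.2 When the deployment is long and open-ended

For $J\ge2$, a $J$-walk need not lose dimension, because opposite deviations can cancel inside each window. A trader who does not know when she will stop assumes more: that the axiom holds for every sufficiently long deployment. The dimension is then bounded again.

Define the *rank* of a sequence as the supremum of those $k$ for which some $k$ bounded regime risks have block-risk vectors $r_t\in\mathbb R^k$ with
$$\limsup_{t\to\infty}\det\Big(\frac1t\sum_{j\le t}r_jr_j^\top\Big)>0 .$$

**Proposition 7.2 (Open-ended deployment).** *Suppose that $(x_{t+1}+\dots+x_{t+m})/m\in D_t$ for all $t\ge B$ and all $m\ge J$. Then the rank is at most $\big(J^2+(J+1)^2\big)\Lambda$. For $\Lambda\ge3$ and $J\ge4$, there is an actual periodic latent path that satisfies the hypothesis and has rank at least $\Lambda J^2/144$.*

## 8 Limitations and open problems

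**1. The exponent at fixed $k$.** Theorem 6.2 (ii) leaves a factor of two. We do not know $\gamma_1$ exactly for $1<\Lambda<2$.

**2. The date of the polytope.** Section 6 gives a rate for the dimension. It gives none for the convergence of $D_t$ to its limit.

**3. Expanding histories only.** We do not treat rolling windows, which discard old blocks.

**4. Risks rather than scores.** The results concern latent occupations. Testing them on returns would require separating block risks from the noise in block scores. We make no claim that a real market is a walk.

## 9 Conclusion

**The renewal interval is part of the declaration.** Renewed after every block, $\Lambda$ compounds to the finite constant $\Lambda_\infty$. Renewed at any longer interval, it gives no finite bound against the original history.

**The finite constant comes with a strong assumption.** A market that meets the axiom after every block eventually has at most $\lfloor\Lambda\rfloor$ regimes. A trader who expects more must declare a larger $\Lambda$, lengthen her deployments, or accept that some of her guarantees will not apply.

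## Appendix A. Proofs

### Proof of Lemma 4.1

Equation (4.1) is a linear Volterra equation with a bounded nonnegative kernel. Successive substitution gives a unique locally bounded solution, positive on $[1,\infty)$. The equation then shows that it is locally Lipschitz there, and that almost everywhere
$$\alpha rL'(r)=(1-\alpha)L(r)-qL(qr).$$
If $q=0$, this and $L(1)=\Lambda$ give $L(r)=\Lambda r^{\Lambda-1}$, and (4.2) gives $\theta=\Lambda-1$. Assume from now on that $q>0$.

*Monotonicity.* Suppose $L$ is nondecreasing on $[0,r_0]$, as it is for $r_0=1$. Since $q\le1-\alpha$, on $[r_0,r_0/q]$ we have
$$\alpha rL'(r)\ge(1-\alpha)\big(L(r)-L(r_0)\big).$$
So $r^{1-\Lambda}(L(r)-L(r_0))$ is nondecreasing there. It follows that $L\ge L(r_0)$, and then that $L'\ge0$. Iterate.

*Growth.* Multiply (4.1) by $r^{-\theta-1}$, integrate over $[1,R]$, and exchange the integrals:
$$\frac{\theta+1}{\Lambda}\int_1^R\frac{L(s)}{s^{\theta+1}}ds=1-R^{-\theta-1}+\int_1^RL(s)\Big(s^{-\theta-1}-\min(R,s/q)^{-\theta-1}\Big)ds .$$
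By (4.2), $(\theta+1)/\Lambda=1-q^{\theta+1}$, so the contributions from $s\le qR$ cancel. Substituting $s=Rv$ in the rest gives
$$\int_q^1L(Rv)\big(1-(q/v)^{\theta+1}\big)\,dv=R^{\theta}-R^{-1}. \tag{A.1}$$
Put $I=\int_q^1(1-(q/v)^{\theta+1})\,dv>0$. Monotonicity gives $I\,L(qR)\le R^\theta-R^{-1}\le I\,L(R)$, and so $L(r)\asymp r^\theta$.

For $J=1$ we have $\theta=0$ and $q=1-\alpha$. Then $L$ is bounded, and (A.1) identifies its limit as $1/I$, where
$$I=\alpha+(1-\alpha)\log(1-\alpha)=\sum_{n\ge2}\frac{\alpha^n}{n(n-1)}\in(\alpha^2/2,\ \alpha^2).\qquad\square$$

### Proof of Theorem 4.2

(i) We prove a scalar statement. Let $y_j\ge0$ satisfy $\sum_{j\le B}y_j\le1$, and suppose that at each renewal date
$$c_t:=\frac1J\sum_{i=1}^Jy_{t+i}\le\max_{w\in W_t}\sum_jw_jy_j .$$
We claim that
$$c_t\le L(t/B)/B. \tag{A.2}$$
Part (i) follows by applying this to positive multiples of $y_j=x_j(z)$.

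Argue by induction on the renewal date $t$, and fix $w\in W_t$. The first $B$ terms contribute at most $\Lambda/t$ to $\sum_jw_jy_j$. On each earlier window $(t',t'+J]$, let the function $h$ equal the largest weight in that window. By the induction hypothesis and monotonicity, the window contributes at most
$$h\,Jc_{t'}\le\frac1B\int_{t'}^{t'+J}h(s)L(s/B)\,ds .$$
Set $h=0$ on $[0,B]$. Then $0\le h\le\Lambda/t$ and $\int_0^th\le J$. Because $L$ is nonnegative and nondecreasing, under these constraints $\int_0^th(s)L(s/B)\,ds$ is largest when $h=(\Lambda/t)\mathbf 1_{[qt,t]}$. With $r=t/B$, we obtain
$$c_t\le\frac\Lambda t\Big(1+\int_{qr}^rL\Big)=\frac{L(r)}B .$$

(ii) Use two states, and let $y_j$ be the mass of the first. Take $y_1=1$ and $y_2=\dots=y_B=0$. At each renewal date $t\le(r+1)B$, put $c_t=\max_{w\in W_t}\sum_jw_jy_j$ and fill the next window with $(Jc_t,0,\dots,0)$. By (A.2), $Jc_t\le JL(r+1)/B\le1$ for large $B$, so these are valid blocks. Afterwards, repeat the running mean. This defines a $J$-walk.

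Let $c(s)=c_{t'}$ on $(t',t'+J]$, and $c(s)=0$ for $s\le B$. Some $w\in W_t$ gives weight $\Lambda/t$ to block 1 and to the first block of each of the last $\lfloor\alpha t\rfloor-1$ windows (or of all windows, if there are fewer). Hence
$$Bc_t\ge\frac\Lambda t\Big(B+\int_{qt}^tBc(s)\,ds-2JL(r+1)\Big).$$
Subtract this from $L(t/B)=\frac\Lambda t\big(B+\int_{qt}^tL(s/B)\,ds\big)$. Since $L$ is Lipschitz on $[1,r+1]$, the errors $E_t=L(t/B)-Bc_t\ge0$ satisfy
$$E_t\le\frac CB+\frac{\Lambda J}{B}\sum_{t'<t}E_{t'},$$
with $C$ independent of $B$. The sum runs over at most $rB/J$ renewal dates. The discrete Gronwall inequality gives $E_t\le Ce^{\Lambda r}/B\to0$. $\square$

### Proof of Corollary 4.3

Apply (A.2) with $J=1$, with $s$ in place of $B$, and with $y_t=a^s_t(j)$. This gives (4.3), and averaging over a window preserves it. In the example of Theorem 4.2 (ii), the first state occurs in only one original block. Every representation of $x_{t+1}$ by the original blocks must therefore give that block the weight $c_t$. Let $B\to\infty$ and then $r\to\infty$. $\square$

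### Proof of Lemma 5.1

Put $d_t=\sum_{j\notin A}a^s_t(j)$, and define
$$K=\frac{8\Lambda}\delta\log\frac1\delta,\qquad\varphi(r)=\exp\Big(-\frac{Kr}{r+s}\Big)\quad(r\ge0).$$
The function $\varphi$ is convex and decreasing, with $e^{-K}\le\varphi\le1$. It suffices to show that $d_j\ge\varphi(j-1)$ for every positive integer $j\notin A$. For $j\le s$ this holds because $d_j=1$.

Suppose it holds up to $t\ge s$. For each $j\le t$ outside $A$, spread the weight $w^t_j$ uniformly over $[j-1,j]$. The resulting measure $\nu$ on $[0,t]$ has density at most $\Lambda/t$. Its mass satisfies
$$m\ge1-(1-\delta)s/t\ge\delta^{s/t}\ge\delta,$$
where the middle step uses the convexity of $x\mapsto\delta^x$ on $[0,1]$. Its barycentre is therefore at most $t-m\alpha t/2\le(1-\kappa)t$, where $\kappa=\alpha\delta/2$. The induction hypothesis and Jensen's inequality give
$$d_{t+1}\ge\int\varphi\,d\nu\ge\delta^{s/t}\,\varphi\big((1-\kappa)t\big).$$
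Finally,
$$\log\frac{\varphi((1-\kappa)t)}{\varphi(t)}=\frac{K\kappa st}{((1-\kappa)t+s)(t+s)}\ge\frac{K\kappa s}{4t}=\frac st\log\frac1\delta .$$
Thus $d_{t+1}\ge\varphi(t)$. $\square$

### Proof of Theorem 5.2

All blocks lie in the convex hull of $x_1,\dots,x_B$, which is compact and finite-dimensional. Let $P$ be the convex hull of the limit points of $(x_t)$. It is compact, and $\operatorname{dist}(x_t,P)\to0$. Fix a linear functional $f$ and put
$$U=\max_Pf=\limsup_tf(x_t),\qquad e_s=\frac1s\sum_{j\le s}\big(f(x_j)-U\big)^+ .$$
Then $e_s\to0$.

*Near-maximal blocks are frequent.* For $\varepsilon>0$, let $A_s=\{j\le s:f(x_j)>U-\varepsilon\}$. We claim that
$$\liminf_s|A_s|/s\ge\alpha. \tag{A.3}$$
Otherwise there is a $\delta\in(0,1)$ with $|A_s|\le(1-\delta)\alpha s$ for infinitely many $s$. For each such $s\ge B$ and all $t>s$, (4.3) and Lemma 5.1 give
$$f(x_t)-U=\sum_{j\le s}a^s_t(j)\big(f(x_j)-U\big)\le\Lambda_\infty e_s-\varepsilon\,\delta^{8\Lambda/\delta}.$$
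For large $s$ the right side is negative, and it does not depend on $t$. This contradicts the definition of $U$.

*Convergence.* We have $\max_{D_s}f\le U+\Lambda e_s$. Conversely, an admissible weighting can put mass $\min(1,\Lambda|A_s|/s)$ on $A_s$, and this tends to one by (A.3). Since $\varepsilon$ is arbitrary, $\max_{D_s}f\to U$. In finite dimension, pointwise convergence of the support functions of compact convex sets implies Hausdorff convergence. So $D_s\to P$.

*The count.* Let $v$ be an exposed point of $P$, exposed by $f$, and let $O$ be an open neighbourhood of $v$. For some $\varepsilon>0$, all but finitely many blocks with $f(x_j)>U-\varepsilon$ lie in $O$. Otherwise there would be a limit point outside $O$ with $f\ge U$. By (A.3), $O$ is visited with lower frequency at least $\alpha$.

Finitely many distinct points have disjoint neighbourhoods, so $P$ has at most $\lfloor\Lambda\rfloor$ exposed points. By Straszewicz's theorem [13], a compact convex set in finite dimension is the closed convex hull of its exposed points. This proves (i) and (ii), and (iii) follows from (i). $\square$

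### Verification of Example 5.3

Suppose that $n\ge3$ rounds are complete. Over the $i$-th blocks of these rounds, the deviations $x_j-u$ sum to $\frac{n+3}2(\delta_i-u)$. To produce $v_i$, give each of these blocks the weight $w$, and each other block of a complete round the weight $w'$, where
$$w'=\frac1{kn}-\frac1{k(n+3)},\qquad w=w'+\frac1{n+3}.$$
The weights are nonnegative and sum to one. The mixture is $u+(w-w')\frac{n+3}2(\delta_i-u)=v_i$. Since $k\ge2$, $n\ge3$ and $t<k(n+1)$,
$$w\le\frac12\Big(\frac1n+\frac1{n+3}\Big)\le\frac1{n+1}\le\frac\Lambda t.\qquad\square$$

### Proof of Theorem 6.1

We use two facts about a positive definite matrix $G$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. First, if $G\succeq\sum_j\omega_jz_jz_j^\top$ with all $\omega_j>0$, and $z=\sum_jc_jz_j$, then
$$z^\top G^{-1}z\le\sum_jc_j^2/\omega_j. \tag{A.4}$$
Indeed, Cauchy–Schwarz gives $(\xi^\top z)^2\le(\sum_jc_j^2/\omega_j)\,\xi^\top G\xi$, and we take $\xi=G^{-1}z$. Second, if $E_k$ is spanned by the top $k$ eigenvectors, then
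$$\operatorname{dist}(z,E_k)^2\le\lambda_{k+1}\,z^\top G^{-1}z \tag{A.5}$$
in the Euclidean norm $|\cdot|$.

If $k\ge B$, take $V$ to be the span of the original blocks. Otherwise put $z_t=\sqrt B\,a^B_t\in\mathbb R^B$. The linear map $\Pi z=B^{-1/2}\sum_jz(j)x_j$ sends $z_t$ to $x_t$ and satisfies $\|\Pi z\|\le|z|$. Let $G_t=\sum_{j\le t}z_jz_j^\top$, so that $G_B=B\,\mathrm{Id}$. Let $\lambda_i$ and $E_k$ refer to $G_T$.

Project all the $z_j$ orthogonally onto $E_{k+1}$, and let $G'_t$ be the corresponding matrices on that space. The projected vectors obey the same recursion, and $\sum_j(w^t_j)^2\le\Lambda/t$. The rank-one determinant formula and (A.4) give
$$\frac{\det G'_{t+1}}{\det G'_t}\le1+\frac\Lambda t\le\Big(\frac{t+1}t\Big)^\Lambda .$$
Multiplying over $B\le t<T$ yields
$$\lambda_1\cdots\lambda_{k+1}\le B^{k+1}(T/B)^\Lambda .$$
Each $z_t$ has inner product one with the unit vector $B^{-1/2}(1,\dots,1)$, so $\lambda_1\ge T$. Therefore
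$$\lambda_{k+1}/T\le(B/T)^{(k+1-\Lambda)/k}.$$

For $t>T$ we have $z_t=\sum_{j\le T}a^T_t(j)z_j$. By (4.3) and (A.4), $z_t^\top G_T^{-1}z_t\le\Lambda_\infty/T$. Apply (A.5) and take $V=\Pi E_k$. The construction uses only the weights $w^t$ with $t<T$, which can be chosen from $x_1,\dots,x_T$. $\square$

### Proof of Theorem 6.2

Linear independence is preserved under small perturbations, so Example 5.3 gives (i). The lower bound in (ii) is Theorem 6.1.

*Step 1: the upper bound on $1-\gamma_k$ in (iii).* Keep the vectors $z_t$, again with $k<B$. For $0<\sigma\le1$, put
$$\omega_j=\max(j,B)^{1-\sigma},\qquad S_t=\sum_{j\le t}z_j,\qquad H_t=\sum_{j\le t}\omega_jz_jz_j^\top+t^{-\sigma}S_tS_t^\top .$$
Then $H_B\preceq2B^{2-\sigma}\mathrm{Id}$, and for $t\ge B$,
$$\sum_{j\le t}\omega_j^{-1}\le B^\sigma+(t^\sigma-B^\sigma)/\sigma\le t^\sigma/\sigma .$$

Project onto the span of the top $k+1$ eigenvectors of $H_T$, keeping the same notation, and write $|z|_*^2=z^\top H_t^{-1}z$. By (A.4), $|S_t|_*\le t^{\sigma/2}$. Now centre the weights:
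$$z_{t+1}=\sum_{j\le t}\Big(w^t_j-\frac\Lambda{2t}\Big)z_j+\frac\Lambda{2t}S_t .$$
Each centred weight has absolute value at most $\Lambda/(2t)$. Hence, by (A.4),
$$|z_{t+1}|_*\le A\,t^{\sigma/2-1},\qquad A=\tfrac\Lambda2\big(1+\sigma^{-1/2}\big).$$
With $z=z_{t+1}$,
$$H_{t+1}-H_t\preceq(\omega_{t+1}+t^{-\sigma})zz^\top+t^{-\sigma}(S_tz^\top+zS_t^\top),$$
and $\omega_{t+1}\le t^{1-\sigma}+t^{-\sigma}$. By the concavity of $\log\det$,
$$\log\frac{\det H_{t+1}}{\det H_t}\le\operatorname{tr}\big(H_t^{-1}(H_{t+1}-H_t)\big)\le\frac{A^2+2A}t+\frac{2A^2}{t^2}.$$
Summing over $t$ gives
$$\lambda_{k+1}(H_T)\le C\,B^{2-\sigma}(T/B)^{(A^2+2A)/(k+1)},$$
with $C$ depending only on $\Lambda$ and $\sigma$.

Return to the unprojected vectors. For $t>T$, (4.3) and (A.4) give $z_t^\top H_T^{-1}z_t\le\Lambda_\infty^2T^{\sigma-2}/\sigma$. Applying (A.5) and the map $\Pi$, we conclude that
$$1-\gamma_k\le\frac\sigma2+\frac{A^2+2A}{2(k+1)}.$$
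For large $k$, the choice $\sigma=\Lambda/(2\sqrt k)$ makes the right side $\Lambda/(2\sqrt k)+O(k^{-3/4})$.

*Step 2: a template for slow walks.* Let $x_0$ be a probability measure. Let $\mathcal U$ be a finite set of signed measures that sum to zero, with each $x_0+u$ a probability measure. Assume that $x_0$ and $\mathcal U$ together span at least $k+1$ dimensions.

Round $n$ consists of the blocks $x_0+\mu_nu$, one of each *type* $u\in\mathcal U$. The initial history consists of $n_1$ rounds with $\mu_n=1$. In both constructions below, admissible weights on the complete rounds produce
$$\mu_{n+1}=\frac{\kappa_n}n\sum_{i\le\zeta n}\mu_i\in[0,1]\qquad(n\ge n_1),$$
where $0<\zeta\le1$ is fixed and the numbers $\kappa_n\to\kappa>0$ do not depend on $n_1$. We claim that
$$\gamma_k\le1-\tau\quad\text{whenever }0<\tau<1\text{ and }\tau<\kappa\zeta^\tau. \tag{A.6}$$

Choose $n_1$ so large that $\kappa_n((\zeta n)^\tau-1)/\tau\ge n^\tau$ for all $n\ge n_1$. Since $\sum_{i\le\zeta n}i^{\tau-1}\ge((\zeta n)^\tau-1)/\tau$, induction gives $\mu_n\ge n^{\tau-1}$ for all $n$.

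Suppose all blocks of round $n$ lie within $\varepsilon$ of a subspace of dimension at most $k$. Then their mean $x_0$ lies within $\varepsilon$ of it, and each $u$ lies within $2\varepsilon/\mu_n$. These fixed vectors include $k+1$ independent ones, so $\varepsilon\ge c\mu_n$ for some fixed $c>0$. This proves (A.6).

*Step 3: the upper bound in (ii).* Let $x_0$ be uniform on $k+1$ states, and let $\mathcal U=\{\delta_i-x_0\}$. To produce type $u$ in round $n+1$, give each block of type $u$ in the complete rounds the weight $w$, and each other block of those rounds the weight $w'$, where
$$w=\frac{\Lambda}{(k+1)(n+1)},\qquad w'=\frac{1/n-w}{k}.$$
The weights sum to one, and $w\le\Lambda/t$. Since $1<\Lambda<k+1$, we have $0\le w'\le w$ for large $n$. The template applies with $\zeta=1$ and $\kappa_n=n(w-w')\to(\Lambda-1)/k$. So (A.6) gives $\gamma_k\le(k+1-\Lambda)/k$.

*Step 4: the lower bound on $1-\gamma_k$ in (iii).* We use Taylor's equiangular lines [11, 12]. For every odd prime $p$ there are $N=p^3+1$ unit vectors $u_j$ in dimension $d=p^2-p+1$ with $|\langle u_i,u_j\rangle|=1/p$ for $i\ne j$.

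The matrix $F=\sum_ju_ju_j^\top$ has $\operatorname{tr}F=N$ and $\operatorname{tr}F^2=N+N(N-1)/p^2=N^2/d$. Equality in Cauchy–Schwarz forces $F=(p+1)\mathrm{Id}$. Put $\mathcal U=\{\pm u_j\}$. For $u\in\mathcal U$, the identity $Fu=(p+1)u$ becomes
$$\sum_{v\in\mathcal U:\ \langle u,v\rangle>0}v=(p^2+1)\,u. \tag{A.7}$$
Take $\mathcal U$ as the state space and let $x_0$ be uniform. Identify a vector $u$ with the signed measure $v\mapsto\langle u,v\rangle/(2N)$. This map is linear and injective, each $x_0+u$ is a probability measure, and $x_0$ and $\mathcal U$ span $d+1$ dimensions.

Let $\zeta=\min(\alpha,(1-\alpha)/2)$. To produce type $u$ in round $n+1$, give the weight $w=\Lambda/(2N(n+1))\le\Lambda/t$ to each block in the rounds $i\le\zeta n$ whose type $v$ has $\langle u,v\rangle>0$. This uses mass at most $\Lambda\zeta/2\le1/2$. Spread the remaining mass uniformly over the rounds $\zeta n<i\le n$. Each block there receives at most $1/(2N(1-\zeta)n)$, which is at most $w$ for large $n$ because $\Lambda(1-\zeta)>1$.

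The uniform part contributes no deviation from $x_0$. By (A.7), the template applies with
$$\kappa=\frac{\Lambda(p^2+1)}{2(p^3+1)}.$$
Let $p$ be the least odd prime with $d\ge k$. The prime number theorem gives $p\sim\sqrt k$, so $\kappa\sim\Lambda/(2\sqrt k)$. For any fixed $\eta\in(0,1)$ and large $k$, the value $\tau=(1-\eta)\kappa$ satisfies the condition in (A.6). Hence $1-\gamma_k\ge(1-o(1))\Lambda/(2\sqrt k)$. $\square$

### Proof of Proposition 7.1

For $t>B$, write $x_t=\sum_jw^{t-1}_jx_j+e_t$, with $w^{t-1}\in W_{t-1}$ and $\|e_t\|=\varepsilon_t$. Let $(\tilde x_t)$ be the 1-walk with the same first $B$ blocks and the same weights, and let $\tilde D_t$ be its admissible sets. By induction,
$$x_t-\tilde x_t=\sum_{B<s\le t}a^s_t(s)\,e_s .$$
Given any $w\in W_T$, use it in place of $w^T$ to continue the walk. Then
$$\sum_{j\le T}w_j(x_j-\tilde x_j)=\sum_{B<s\le T}a^s_{T+1}(s)\,e_s .$$
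By (4.3), the Hausdorff distance between $D_T$ and $\tilde D_T$ is at most $\Lambda_\infty\sum_{B<s\le T}\varepsilon_s/s$.

(i) Every point of $\tilde D_T$ is a possible next block, and the space $V$ of Theorem 6.1 does not depend on which one is chosen. Apply that theorem to $(\tilde x_t)$.

(ii) By Theorem 5.2, $\tilde D_T$ converges to a polytope $P_B$ with at most $\lfloor\Lambda\rfloor$ vertices. The Hausdorff bound above tends to zero as $B\to\infty$, uniformly in $T$. So $(D_T)$ is a Cauchy sequence of compact sets in $\ell^1$. It has a compact limit $P$, and $P_B\to P$. By the compactness of $P$, the vertices of $P_B$ converge along a subsequence, and $P$ is the convex hull of their limits. $\square$

### Proof of Proposition 7.2

*Upper bound.* Let $r_t\in\mathbb R^k$ be as in the definition of rank, and put $G_t=\sum_{j\le t}r_jr_j^\top$, which is invertible for large $t$. Apply the hypothesis at date $t$ with $m=J+1$ and with $m=J$, and subtract:
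$$r_{t+J+1}=\sum_{j\le t}\big((J+1)w_j-Jw'_j\big)r_j,\qquad w,w'\in W_t .$$
The squared coefficients sum to at most $\Lambda'/t$, where $\Lambda'=(J^2+(J+1)^2)\Lambda$. By (A.4), $\det G_{t+J+1}\le(1+\Lambda'/t)\det G_{t+J}$. Hence $\det(G_t/t)=O(t^{\Lambda'-k})$, which forces $k\le\Lambda'$.

*Example.* Put $g=\lfloor\Lambda/3\rfloor\ge\Lambda/6$ and $d=\lfloor J^2/12\rfloor\ge J^2/24$. Let $\mathcal U\subset\mathbb R^{gd}$ be the union of $g$ copies of $\{\pm1\}^d$, placed on disjoint sets of coordinates. Represent $u$ by the measure on $2gd$ states with masses $(1\pm u_i)/(2gd)$. This is an affine injection, and each $u\in\mathcal U$ is realised by a block of length $2gd$. One period of the path lists $\mathcal U$ in consecutive pairs $u,-u$. Let the initial history consist of two periods.

Suppose that $n\ge2$ periods are complete at date $t$, and fix $u\in\mathcal U$. In these periods, give the weight $(1+\operatorname{sgn}\langle u,v\rangle)/(n2^d)$ to each block $v$ in the same cube as $u$. The weights sum to one. Since $t<(n+1)g2^d$, each is at most $3g/t\le\Lambda/t$.

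By symmetry the mixture is $\beta u$, where $\beta=\mathbb E|S|/d$ and $S$ is a sum of $d$ independent signs. Hölder's inequality, with $\mathbb ES^2=d$ and $\mathbb ES^4\le3d^2$, gives $\beta\ge(3d)^{-1/2}\ge2/J$. Thus $D_t$ contains $(2/J)\operatorname{conv}\mathcal U$.

In any window the complete pairs cancel, leaving at most two elements of $\mathcal U$. So every window of at least $J$ blocks has its mean in $(2/J)\operatorname{conv}\mathcal U$, and the hypothesis holds. The $gd$ coordinates are block risks of bounded functions, and their empirical second-moment matrix tends to $\mathrm{Id}/g$. The rank is therefore at least $gd\ge\Lambda J^2/144$. $\square$
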